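# Tiered Local-Loss Training with Strongly Convex Losses: An Exact Threshold Between Convergence and Intractability

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) on unequal devices can be accelerated by letting each client train the first layers of a model against a local loss while a server trains the rest. When clients cut the model at different depths and their results are averaged, the update need not be the gradient of any objective. We determine when such training converges, for smooth, jointly strongly convex losses and one gradient step per round. The answer covers every fixed scheme that updates each parameter block with a nonnegative combination of partial gradients. Each scheme has a $\chi^2$-radius, computed by a convex program, which gives an exact worst-case threshold $\kappa^\star$ for the condition number. Below $\kappa^\star$, training converges linearly, up to gradient noise, at a dimension-free rate. Above $\kappa^\star$, there are instances on which it diverges for all non-summable step sizes. There are also instances on which *every* algorithm needs exponentially many queries in the dimension to find a point where the update is smaller than a constant. The threshold is infinite exactly for cascades of gradient descents. For Dynamic Tiering-based Federated Learning (DTFL), every fixed assignment to two or more tiers has $13\le\kappa^\star<\infty$. If tiers and participants may change arbitrarily between rounds, the sharp stability constant over all numbers of tiers is $9$.

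## 1 Introduction

Federated learning trains a shared model on data that remain with the clients (McMahan et al., 2017). Large models strain weak devices, so split learning moves the later layers to a server (Thapa et al., 2022). A client must then wait for the server's backward pass. Local-loss training removes this wait by giving the client a small auxiliary network and a loss of its own (Belilovsky et al., 2020; Han et al., 2021).

Mohammadabadi et al. (2023) adapt this idea to heterogeneous devices. In their DTFL system, clients in different tiers cut the model at different depths, a scheduler revises the tiers during training, and the server averages all resulting models. Their convergence proof follows a model that is averaged within one tier. This leaves open what averaging across tiers does. With one cut, the client side ignores the server side and can be analyzed first. With two cuts, a middle layer is trained by the server's loss for some clients and by a local loss for others. That local loss also trains the earlier layers, so the two sides feed back into each other. Similar feedback arises with overlapping local modules and when clients update different subsets of layers.

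In this paper, we analyze all of these rules at once. We describe a rule by the blocks that each loss reads and the weight that each block gives to each loss. One number measures how far the blocks are from agreeing on a common weighting. For $\mu$-strongly convex, $L$-smooth losses and one gradient step per round, this number determines a threshold $\kappa^\star$ for $\kappa=L/\mu$ (Theorem 1). Below the threshold, ordinary training converges linearly. Above it, strongly convex losses can encode an arbitrary smooth fixed-point problem. Finding an approximate rest point then takes exponentially many queries in the worst case, and deciding whether one exists is NP-hard. Thus, apart from the boundary value, whenever any algorithm is efficient on the whole class, plain training already is.

We also identify the schemes with no finite threshold. They are exactly those whose approximate rest points can be found, for smooth nonnegative non-convex losses, with a dimension-free number of queries (Theorem 2). Finally, in the strongly convex setting, we give the sharp stability condition for DTFL under arbitrary schedules (Theorem 3). A sufficiently small server learning rate always meets it.

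## 2 Background and Related Works

**Federated and Split Learning.** The analyses of Belilovsky et al. (2020) and Mohammadabadi et al. (2023) use summable drift of the activations, so the earlier part of the model is assumed to settle. Nair et al. (2025) bound the end-to-end gradient for a common cut, with an additive term for the auxiliary network's gradient error. A recent preprint (arXiv:2612.27874) treats changing, client-specific cuts in standard split FL. Overlapping local losses are studied empirically by Xiong et al. (2020) and Gomez et al. (2022). Mohtashami et al. (2022) give sufficient conditions for training with partial gradients. Charles and Rush (2022) show that multiple local steps can make FL non-conservative, which is a different mechanism from ours. We know of no earlier exact threshold for this class of schemes.

**Non-gradient Dynamics.** Our schemes are games between blocks, so weighted potentials (Monderer and Shapley, 1996) and weighted monotonicity (Rosen, 1965) are natural antecedents. Lemmas 1 and 2 are a static form of the scaled small-gain test and its exactness in robust control (Doyle, 1982; Megretski and Treil, 1993; Shamma, 1994). Lessard et al. (2016) brought related tools to optimization. The limiting argument in Theorem 2 is the one behind lexicographic probabilities (Blume et al., 1991).

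**Complexity of Equilibria.** Hirsch et al. (1989) proved exponential query bounds for fixed points, and Rubinstein (2016) adapted their construction to the Euclidean norm. Lemma 5 is a smooth version of it, analyzed with random directions as in Carmon et al. (2020). Daskalakis et al. (2021) and Bernasconi et al. (2026) encode fixed points in nonconvex–nonconcave min-max problems, and our coupling term is similar in spirit. Our contribution is to carry out such an encoding with strongly convex losses, for every scheme, starting exactly where contraction ends.

## 3 Tiered Training as Gradient Routing

### 3.1 Problem Statement

The parameters form $n$ Euclidean blocks $w=(w_1,\dots,w_n)$, and there are $N$ losses. Loss $f_i$ *reads* a nonempty set $S_i$ of blocks. A *scheme* consists of these sets and weights $W_{ji}\ge0$, with $W_{ji}=0$ for $j\notin S_i$ and $\sum_iW_{ji}=1$. Training is

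$$
w^{r+1}=w^r-\eta V(w^r),\qquad V_j(w)=\sum_iW_{ji}\nabla_jf_i(w_{S_i}).\tag{1}
$$

A stopped gradient corresponds to $W_{ji}=0$ with $j\in S_i$. Normalizing the rows only rescales each block's step size. A *rest point* satisfies $V(w)=0$, and an *$\varepsilon$-rest point* satisfies $\|V(w)\|\le\varepsilon$.

For positive weights $t=(t_1,\dots,t_N)$ on the losses, define

$$
\tau_j(t)=\sum_{i:\,j\in S_i}t_i,\qquad \alpha_j(t)=\sum_i\frac{W_{ji}^2}{t_i},\qquad \Lambda^2=\inf_{t>0}\max_j\tau_j(t)\alpha_j(t).\tag{2}
$$

The quantity $\tau_j\alpha_j-1$ is the $\chi^2$-divergence of row $j$ of $W$ from $t$, after $t$ is conditioned on the losses that read block $j$. We therefore call $\chi^2=\Lambda^2-1\ge0$ the *radius* of the scheme. Since $\log(\tau_j\alpha_j)$ is convex in $\log t$, (2) is a convex program. Set

$$
\kappa^\star=\frac{\Lambda+1}{\Lambda-1}\in(1,\infty].
$$

### 3.2 Tiering Local-loss-based Training

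In DTFL the model has modules $w_1,\dots,w_{M+1}$. A client $k$ in tier $m\le M$ updates $w_{\le m}$ and the tier's auxiliary network $w^{a_m}$ using a loss $f^c_{k,m}(w_{\le m},w^{a_m})$. On its behalf, the server updates $w_{>m}$ using the final loss $f^s_k(w)$. The results are averaged with weights $\pi_k>0$ that sum to one.

For a fixed assignment $(m_k)$, this is a scheme. Module $j$ gives weight $\pi_k$ to $f^c_{k,m_k}$ if $j\le m_k$, and to $f^s_k$ otherwise. Each auxiliary network in use is a further block, averaged within its tier.

For example, take two equally weighted clients in tiers 1 and 2, omit the auxiliary parameters, and let

$$
f^c_1=\tfrac12w_1^2,\qquad f^c_2=w_1^2+3w_1w_2+5w_2^2,\qquad f^s=\tfrac{101}2w_1^2+10w_1w_2+w_2^2+\tfrac12w_3^2 .
$$

All three losses are strongly convex and minimized at zero. Yet on $(w_1,w_2)$ the averaged update has matrix $\frac12\begin{pmatrix}3&3\\13&12\end{pmatrix}$, whose determinant is negative. Training diverges for every constant step size.

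### 3.3 Dynamic Tier Scheduling

A scheduler may change both the tiers and the participants. Write $z=(w,w^{a_1},\dots,w^{a_M})$, and let $\theta>0$ be the ratio of the server's learning rate to the clients'. Let $V^{k,m}(z)$ equal $\nabla f^c_{k,m}$ on $(w_{\le m},w^{a_m})$, equal $\theta\nabla_{>m}f^s_k$ on $w_{>m}$, and vanish elsewhere. Dynamic training is

$$
z^{r+1}=z^r-\eta\sum_k\pi_k^{(r)}V^{k,m_k^{(r)}}(z^r).\tag{3}
$$

The tiers and the probability vector $\pi^{(r)}$ may depend arbitrarily on the past. DTFL has $\theta=1$.

### 3.4 Convergence Analysis

We use two assumptions.

**(A1)** Every loss is $\mu$-strongly convex and $L$-smooth jointly in the blocks it reads, where $0<\mu<L$.

**(A2)** The update direction is replaced by a conditionally unbiased estimate with variance at most $\sigma^2$. The noiseless case is $\sigma=0$.

Write $\kappa=L/\mu$, $c=(L+\mu)/2$ and $\rho=(L-\mu)/2$. Then $\kappa<\kappa^\star$ is equivalent to $\Lambda\rho<c$.

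**Theorem 1 (Exact threshold).** *Fix a scheme and $\mu,L$. No constant below depends on the block dimensions.*

***Below the threshold.** Let $\kappa<\kappa^\star$, choose $\lambda\in(\Lambda,c/\rho)$, and put $\gamma=c-\lambda\rho$. Under (A1) there is a unique rest point $w^\star$. Under (A2) as well, for $0<\eta\le1/c$,*

$$
\mathbb E\|w^r-w^\star\|^2\le C\Big[(1-\eta\gamma)^{2r}\|w^0-w^\star\|^2+\frac{\eta\sigma^2}{\gamma}\Big],
$$

*where $C$ depends only on the scheme and $\lambda$.*

***Above the threshold.** Let $\kappa>\kappa^\star$. There are $\varepsilon_0,c_0,C>0$ for which the following hold, with all instances satisfying (A1).*

1. *There are quadratic losses, all minimized at zero, on which noiseless training diverges from almost every start. This holds for all positive steps with $\sum_r\eta_r=\infty$ and all fixed positive per-block step multipliers.*
2. *For large $d$, there is a family of instances with blocks in $\mathbb R^d$ on which any randomized algorithm needs at least $e^{c_0d}$ queries to find an $\varepsilon_0$-rest point with probability $1/2$. A query may return the values, gradients and Hessians of all losses. Each instance has a rest point of norm at most $C$. On each, noiseless training from zero with a small enough constant step stays in the ball of radius $C$.*
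3. *If $W,\mu,L$ are rational, it is NP-hard to distinguish explicitly given instances that have a rest point of norm at most $C$ from those that have no $\varepsilon_0$-rest point.*

Call a scheme a *cascade* if its losses can be split into ordered levels and given weights $t_i>0$ with the following property. For each block $j$, let $l(j)$ be the first level containing a loss that reads $j$. Then row $j$ of $W$ is proportional to $t$ on the losses of that level that read $j$, and is zero elsewhere. In a cascade, each block descends the weighted loss of its level, which later levels do not affect.

**Theorem 2 (Schemes without a threshold).** *For a fixed scheme, the following are equivalent.*

1. *$\chi^2=0$.*
2. *The scheme is a cascade.*
3. *For all $L,\varepsilon>0$, some number of gradient queries independent of the dimensions suffices to find an $\varepsilon$-rest point, for all $L$-smooth, possibly non-convex losses with $f_i\ge0$ and $f_i(0)\le1$.*

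**Theorem 3 (Arbitrary schedules).** *Consider (3) under (A1), and let*

$$
\gamma_\theta=\min_{0\le q\le1}\big\{\mu(1-q^2)+\theta(cq^2-\rho q)\big\}.
$$

***Stability.** If $\theta(\sqrt\kappa-1)^2<4$, then $\gamma_\theta>0$. Assume (A2) and $0<\eta\le\gamma_\theta/(4(1+\theta^2)L^2)$. For every schedule and every reference point $\bar z=(\bar w,\bar w^a)$, with $\zeta=\max_{k,m}\|V^{k,m}(\bar z)\|$,*

$$
\frac1R\sum_{r<R}\mathbb E\|w^r-\bar w\|^2\le\frac{\|z^0-\bar z\|^2}{\eta\gamma_\theta R}+\frac{3\zeta^2}{\gamma_\theta^2}+\frac{\eta\sigma^2}{\gamma_\theta}.
$$

*If $\bar z$ minimizes all losses and $\sigma=0$, then $w^r\to\bar w$.*

***Sharpness.** If $\theta(\sqrt\kappa-1)^2>4$, there are a number of tiers and finitely many clients, with quadratic losses minimized at zero, such that the following holds. For every small enough $\eta$, some periodic schedule with one participant per round makes the noiseless iterates $w^r$ unbounded from almost every start.*

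For $\theta=1$ the critical value is $\kappa=9$. The proofs are in Appendices A–C.

## 4 Evaluating the Threshold

### 4.1 Fixed Tier Assignments

**Proposition 1.** *Consider the DTFL scheme with a fixed assignment.*

1. *With one occupied tier, $\kappa^\star=\infty$. With two or more, $13\le\kappa^\star<\infty$, whatever the number of clients, their weights and their cuts.*
2. *Suppose two tiers have weights $p$ (shallow) and $q=1-p$ (deep), with $0<p<1$. Suppose the data are identical, so there is one local loss per tier and one final loss. Then $\Lambda=p+qy$, where $y>1$ solves $y^3-y=p/(2q)$.*

The proof is in Appendix D. In the second case $\kappa^\star\sim8/p$ as $p\to0$, so even a small group of slow clients makes the threshold finite.

| Setting | Critical condition number |
|---|---|
| One tier | $\infty$ |
| Two equally weighted tiers, identical data | $\approx21.9$ |
| Any fixed assignment to at least two tiers | finite, at least $13$ |
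| Arbitrary tiers and participants (stability, worst case over $M$) | $9$ |

For $9<\kappa<13$, every fixed assignment converges, while some changing schedule diverges.

### 4.2 Restoring Convergence

Two simple changes remove the threshold. First, taking $\theta\le4/\kappa$ meets the stability condition of Theorem 3 for every schedule. Second, for a fixed assignment, the server can stop its gradient at the deepest cut in use, with each module averaged over the clients that updated it. This is a cascade, with client losses at the first level, final losses at the second, and weights $\pi_k$.

### 4.3 Scope

The negative results are worst-case statements over losses satisfying (A1). We do not claim that a particular neural architecture produces these losses. A rest point need not minimize the final loss. We do not treat the boundary cases or multiple local steps, and we report no experiments.

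## 5 Conclusion

For smooth strongly convex losses and one gradient step per round, the $\chi^2$-radius of a routing scheme determines where ordinary training stops converging in the worst case. At the same point, finding a rest point becomes intractable for all algorithms. DTFL has a finite threshold as soon as two tiers are occupied, and changing the schedule can lower it. A smaller server learning rate restores stability under every schedule.

# Appendix

## A Proof of Theorem 1

### A.1 Additional definitions

Let $D_i=\operatorname{diag}(W_{1i},\dots,W_{ni})$, so that $\sum_iD_i=I$. Vectors and matrices indexed by $S_i$ are padded with zeros. We use the standard consequence of (A1) that $\nabla f_i-c\,\mathrm{id}$ is $\rho$-Lipschitz.

A family of symmetric $S_i\times S_i$ matrices $H_i$ is *admissible* if all their eigenvalues lie in the open interval $(\mu,L)$. Its *update matrix* is $A=\sum_iD_iH_i$. Any small change of a diagonal entry $A_{jj}$ is realized by another admissible family: change the $(j,j)$ entry of some $H_i$ with $W_{ji}>0$.

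A *local query* to a map returns its restriction to an arbitrarily small neighborhood of a point. Constants in this appendix may change between lines but never depend on $d$.

### A.2 Key Lemmas

**Lemma 1 (Weighted norm).** *For each $\lambda>\Lambda$ there are $P_j>0$ such that, with $\|y\|_P^2=\sum_jP_j\|y_j\|^2$,*

$$
\|u_i\|\le\|y_{S_i}\|\ \text{ for all }i\quad\Longrightarrow\quad\Big\|\sum_iD_iu_i\Big\|_P\le\lambda\|y\|_P .
$$

*Proof.* Choose $t$ with $\tau_j\alpha_j\le\lambda^2$ for all $j$, and put $P_j=1/\alpha_j$. By Cauchy–Schwarz,

$$
\sum_jP_j\Big\|\sum_iW_{ji}u_{ij}\Big\|^2\le\sum_{i,j}t_i\|u_{ij}\|^2\le\sum_it_i\|y_{S_i}\|^2=\sum_j\tau_j\|y_j\|^2\le\lambda^2\|y\|_P^2.\qquad\square
$$

**Lemma 2 (Tightness).** *There are symmetric $S_i\times S_i$ matrices $U_i$ with $\|U_i\|\le1$ such that $\Lambda$ is an eigenvalue of $\sum_iD_iU_i$.*

*Proof.* For $\epsilon\in(0,1)$, put $s_{ji}=\mathbf 1[j\in S_i]+\epsilon$ and $\omega_{ji}=W_{ji}+\epsilon$. Within this proof, let $\tau_j=\sum_is_{ji}t_i$ and $\alpha_j=\sum_i\omega_{ji}^2/t_i$.

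The function $\max_j\tau_j\alpha_j$ is scale-invariant and at least $\epsilon^3\max_it_i/\min_it_i$. It therefore attains its minimum $\Lambda_\epsilon^2$. We have $\Lambda_\epsilon\ge\Lambda$, and taking $t=\mathbf 1$ shows that $\Lambda_\epsilon$ is bounded.

At a minimizer, some convex combination of the gradients of the active functions $\log(\tau_j\alpha_j)$ vanishes. So there is a probability vector $\nu$, supported where $\tau_j\alpha_j=\Lambda_\epsilon^2$, with

$$
\sum_j\frac{\nu_js_{ji}}{\tau_j}=\sum_j\frac{\nu_j\omega_{ji}^2}{t_i^2\alpha_j}\qquad\text{for all }i.
$$

Put $x_j=\sqrt{\nu_j/\tau_j}$ and $u_{ij}=\Lambda_\epsilon\omega_{ji}x_j/(t_i\alpha_j)$. Then

$$
\sum_ju_{ij}^2=\sum_js_{ji}x_j^2,\qquad\sum_i\omega_{ji}u_{ij}=\Lambda_\epsilon x_j .
$$

Rescale so that $\|x\|=1$, and let $\epsilon\to0$ along a convergent subsequence. Delete the entries of $u_i$ outside $S_i$. This gives $\|u_i\|\le\|x_{S_i}\|$ and $\sum_iD_iu_i=\Lambda'x$ for some $\Lambda'\ge\Lambda$. Lemma 1 forces $\Lambda'=\Lambda$. Finally, let $U_i$ be a scaled reflection, or a multiple of the identity, that maps $x_{S_i}$ to $u_i$ and has norm at most one. $\square$

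**Lemma 3 (A critical family).** *If $\kappa>\kappa^\star$, there is an admissible family with the following properties.*

1. *Zero is an algebraically simple eigenvalue of $A$, and all other eigenvalues have positive real part. Some principal minor of order $n-1$ is positive.*
2. *There are $x,\ell$ with $Ax=0$, $\ell^\top A=0$ and $\ell^\top x>0$, and an index $i_0$ such that $x_{S_{i_0}}$ and $D_{i_0}\ell$ are linearly independent.*

*Proof.* Start with $H_i=cI-(c/\Lambda)U_i$. This family is admissible because $c/\Lambda<\rho$. Its update matrix $A_0=cI-(c/\Lambda)\sum_iD_iU_i$ is singular.

For $\beta\in[0,c]^n$, Lemma 1 gives

$$
\|2cI-A_0-\operatorname{diag}\beta\|_P\le c+c\lambda/\Lambda .
$$

The same bound holds for principal submatrices, because coordinate projections have $P$-norm one. Let $\lambda\downarrow\Lambda$. Every principal submatrix of $A_0+\operatorname{diag}\beta$ then has its spectrum in the disc with center $2c$ and radius $2c$. Hence all principal minors are nonnegative, and all nonzero eigenvalues have positive real part.

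Expand
$$\det(A_0+\operatorname{diag}\beta)=\sum_{E\subseteq[n]}q_E\prod_{j\in E}\beta_j ,$$
where $q_\emptyset=0$ and $q_{[n]}=1$. Choose $E$ minimal under inclusion with $q_E\ne0$, and choose $j\in E$. Let $\beta$ equal a small $\epsilon>0$ on $E\setminus\{j\}$ and zero elsewhere.

The matrix $A=A_0+\operatorname{diag}\beta$ comes from an admissible family, again denoted $(H_i)$. It is singular, and its $(j,j)$ cofactor is $q_E\epsilon^{|E|-1}\ne0$. The principal minors of order $n-1$ thus have positive sum, so zero is algebraically simple. This proves part 1.

Write $\operatorname{adj}A=x\ell^\top$. Then $x$ and $\ell$ are null vectors, $x_k\ell_k\ge0$ for all $k$, and $x_j\ell_j>0$. Suppose $x_{S_i}$ and $D_i\ell$ were linearly dependent for every $i$. Whenever $x_{S_i}\ne0$, write $D_i\ell=g_ix_{S_i}$. Then

$$
g_i\|x_{S_i}\|^2=\sum_kW_{ki}\ell_kx_k\ge0,
$$

with strict inequality if $W_{ji}>0$. Some $i$ has $W_{ji}>0$, so

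$$
0=\ell^\top Ax=\sum_{i:\,x_{S_i}\ne0}g_i\,x_{S_i}^\top H_ix_{S_i}>0,
$$

a contradiction. $\square$

**Lemma 4 (Encoding a vector field).** *Let $\kappa>\kappa^\star$, $s\in\{0,1\}$ and $C_0>0$. There are $C,\varepsilon_1>0$ with the following property. Let $T:\mathbb R^d\to\mathbb R^d$ be $C^2$ with $\|T\|,\|DT\|,\|D^2T\|\le C_0$, and put $F(u)=su-T(u)$. There are losses satisfying (A1), with blocks in $\mathbb R^d$, and a linear map $w\mapsto u(w)$ independent of $T$, such that:*

1. *The losses near $w$ are determined by $T$ near $u(w)$.*
2. *Each zero $u$ of $F$ gives a rest point of norm at most $C\|u\|$.*
3. *If $\|V(w)\|\le\varepsilon_1$, then $\|F(u(w))\|\le C\|V(w)\|$.*
4. *If $s=1$, noiseless training from zero with any small enough constant step stays in the ball of radius $C$.*

*Proof.* Use Lemma 3 and write $D=D_{i_0}$. By linear independence, there are $a,b\in\mathbb R^n$ supported on $S_{i_0}$ with

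$$
a^\top x=1,\qquad b^\top x=0,\qquad a^\top D\ell=0,\qquad b^\top D\ell=1 .
$$

View $w$ as an $n\times d$ matrix, and put $u=w^\top a$ and $v=w^\top b$. Let $\varphi(v)=\psi(\|v\|^2)v$, where $\psi$ is a fixed $C^2$ piecewise-polynomial cutoff with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define

$$
\Phi(u,v)=s\langle u,v\rangle-\langle\varphi(v),T(u)\rangle,\qquad f_i(w)=\tfrac12\operatorname{tr}(w^\top H_iw)+\delta\,\mathbf 1[i=i_0]\,\Phi(u,v).
$$

The Hessian of $\Phi$ is bounded independently of $d$. Thus (A1) holds for a small constant $\delta>0$, and part 1 is immediate. The update satisfies

$$
V=Aw+\delta D\big(a\,\nabla_u\Phi^\top+b\,\nabla_v\Phi^\top\big),\qquad\ell^\top V=\delta\,\nabla_v\Phi^\top.\tag{4}
$$

If $F(u)=0$, take $w=xu^\top$. Then $v=0$, both partial gradients of $\Phi$ vanish, and $Aw=0$. This proves part 2.

Since $b$ is orthogonal to $\ker A=\operatorname{span}(x)$, we can write $b=A^\top b'$. Hence $v^\top=b'^\top Aw$. Also $\|\nabla_u\Phi\|\le(1+C_0)\|v\|$. The two identities in (4) give

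$$
\|v\|\le C'\big(\|V\|+\delta\|v\|\big),
$$

with $C'$ independent of $\delta$. Take $\delta\le1/(2C')$. If $\|V\|<1/(2C')$, then $\|v\|<1$, so $\nabla_v\Phi=F(u)$. The second identity in (4) now proves part 3.

For $s=1$, we have $V=A_\delta w+{}$a uniformly bounded term, where $A_\delta=A+\delta D(ab^\top+ba^\top)$. The simple zero eigenvalue of $A$ moves to

$$
\delta\,\frac{\ell^\top D(ab^\top+ba^\top)x}{\ell^\top x}+O(\delta^2)=\frac{\delta}{\ell^\top x}+O(\delta^2).
$$

For small $\delta$, all eigenvalues of $A_\delta$ therefore have positive real part. By Lyapunov's theorem, there is $Q\succ0$ with $QA_\delta+A_\delta^\top Q\succ0$. In the norm $\operatorname{tr}(w^\top Qw)^{1/2}$, we obtain $\|w^{r+1}\|\le(1-\eta\gamma')\|w^r\|+\eta C$ for some $\gamma'>0$ and all small $\eta$. This proves part 4. $\square$

**Lemma 5 (A smooth hidden path).** *There are absolute constants $C_0,c_0,\varepsilon_2>0$ such that, for large $d$, there is a random $C^2$ map $T:\mathbb R^d\to\mathbb R^d$ with $\|T\|,\|DT\|,\|D^2T\|\le C_0$ and the following property. Any algorithm making at most $e^{c_0d}$ local queries finds $u$ with $\|u-T(u)\|\le\varepsilon_2$ with probability less than $1/2$.*

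*Proof.* **The curve.** Fix a unit vector $e$. Let $\xi_{10},\xi_{11},\dots$ be independent uniform unit vectors in $e^\perp$. Put $B(s)=(1-s^2/4)_+^4$. Let $h$ be smooth and nondecreasing, with $h(s)=s$ for $s\le21$ and $h$ constant for $s\ge22$. For an integer $J\ge20$, define

$$
\Gamma(s)=h(s)e+\sum_{i\ge10}B(s-i)\xi_i,\qquad-4\le s\le J+3 .
$$

This curve involves only $\xi_i$ with $i\le J+4$. It is bounded, has three bounded derivatives, and equals $se$ for $s\le8$.

Suppose these vectors have pairwise inner products at most $1/100$ in absolute value. If they do not, set $T_J=0$. Any combination of eight of them has norm at least half its largest coefficient in absolute value. Hence, for an absolute $c_1\in(0,1]$,

$$
\|\Gamma(s')-\Gamma(s)\|\ge c_1\min\{|s'-s|,1\},\tag{5}
$$

$$
\|\Gamma(s)-\vartheta\,\Gamma(s-1)\|\ge c_1\qquad(s\ge1,\ 0\le\vartheta\le1).\tag{6}
$$

To check these, take $s<s'$. For $s\le20$, both follow from the $e$-coordinate. For $s>20$, use the coefficient of $\xi_i$ with $s-i\in[\frac12,\frac32)$ for (5), and with $s-i\in[-\frac32,-\frac12)$ for (6).

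Let $\Delta(u)$ be the distance from $u$ to the curve. Choose a small absolute $r_0\le\min\{c_1/4,1/10\}$. By (5), the parameters $s$ with $\|u-\Gamma(s)\|<r_0$ lie in an interval of length $O(r_0)$. On that interval, $\frac12\|u-\Gamma(s)\|^2$ has second derivative at least $c_1^2/2$. So the nearest parameter $s(u)$ is unique when $\Delta(u)<r_0$. Away from the endpoints, the implicit function theorem shows that $s(u)$ is $C^2$ with absolutely bounded derivatives.

**The map.** Fix smooth cutoffs as follows.

- $\psi_1\in[-1,1]$ equals $1$ for $\Delta\le r_0/4$ and $-1$ for $\Delta\ge r_0/2$.
- $\psi_2\in[0,1]$ equals $1$ for $\Delta\le r_0/2$ and $0$ for $\Delta\ge3r_0/4$.
- $\psi^J\in[0,1]$ equals $1$ on $[-1,J]$ and $0$ outside $(-2,J+1)$. The shapes of its two ramps do not depend on $J$.

With $s=s(u)$ and $\Delta=\Delta(u)$, put

$$
T_J(u)=\psi^J(s)\,\psi_2(\Delta)\,\Gamma\big(s+\psi_1(\Delta)\big)
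$$

when $\Delta<r_0$ and $-2<s<J+1$, and put $T_J(u)=0$ otherwise. This map has the required derivative bounds.

Let $\varepsilon_2=r_0/4$. We claim that $\|u-T_J(u)\|\le\varepsilon_2$ implies $\Delta<r_0$ and $s>J$. Suppose the conclusion fails.

- If $T_J(u)$ lies on the curve, then $\Delta\le r_0/4$, so $s\le J$ and $\psi_1=\psi_2=1$. Also $\|\Gamma(s)-T_J(u)\|\le r_0/2$. For $s\ge-1$ we have $T_J(u)=\Gamma(s+1)$, contradicting (5). For $s<-1$, the $e$-coordinate of $T_J(u)$ is at least $s+1$, again a contradiction.
- Otherwise $T_J(u)\ne0$, so $\Delta<r_0$ and $s\le J$. Because the initial part of the curve is a segment through zero, $s>7$. Thus $\psi^J=1$ and $\psi_2<1$, which forces $\psi_1=-1$. Then $\|\Gamma(s)-\psi_2\Gamma(s-1)\|\le r_0+\varepsilon_2<c_1$, contradicting (6).

**Queries.** Take $J=\lceil e^{c'd}\rceil$ for a small absolute $c'>0$, and let $T=T_J$. Fix the algorithm's coins and count its output as a final query. Put $J_q=20+10q$. For $c_0=c'/2$ and large $d$, all relevant $J_q$ are at most $J$.

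Consider a modified run in which the $q$-th query $u_q$ is answered using $T_{J_q}$. In this run, $u_q$ is independent of all $\xi_i$ with $i\ge J_q$.

Assume near-orthogonality holds. If $u_q$ is within $r_0$ of $\Gamma(s)$ for some $s\ge J_q$, then $\|u_q\|\le C$ and $\langle u_q,\xi_i\rangle\ge1/2$ for the integer $i$ nearest to $s$. A uniform unit vector $\xi\in\mathbb R^{d-1}$ satisfies $\Pr[\langle\xi,e'\rangle\ge t]\le e^{-(d-1)t^2/2}$ for every unit $e'$ (Ball, 1997). A union bound shows that, with probability $1-O(J^2)e^{-\Omega(d)}>1/2$, near-orthogonality holds and no query has such a large inner product.

On this event, each $u_q$ is farther than $r_0$ from $\Gamma([J_q,J+3])$. Thus $T_{J_q}=T_J$ near $u_q$, and by induction the modified run is the true run. By the claim, its output is not an $\varepsilon_2$-approximate fixed point. $\square$

### A.3 Proof of the theorem

**Below the threshold.** By (A1) and Lemma 1, $V-c\,\mathrm{id}$ is $\lambda\rho$-Lipschitz in $\|\cdot\|_P$. For $\eta\le1/c$, the map $\mathrm{id}-\eta V$ is therefore a contraction with factor $1-\eta c+\eta\lambda\rho=1-\eta\gamma$. Banach's theorem gives the unique rest point. Under (A2),

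$$
\mathbb E\|w^{r+1}-w^\star\|_P^2\le(1-\eta\gamma)^2\,\mathbb E\|w^r-w^\star\|_P^2+\eta^2\sigma^2\max_jP_j .
$$

Summing the recursion proves the bound with $C=\max_jP_j/\min_jP_j$.

**Divergence.** In Lemma 3, slightly decrease a diagonal entry of $A$ whose cofactor is positive. The new admissible family has $\det A<0$. Take scalar blocks and $f_i=\frac12w^\top H_iw$.

For any positive diagonal matrix $E$ of step multipliers, $\det(EA)<0$. So $EA$ has an eigenvalue $-\nu<0$, with a real left eigenvector $y$. Then

$$
y^\top w^r=y^\top w^0\prod_{r'<r}(1+\eta_{r'}\nu),
$$

which diverges unless $y^\top w^0=0$.

**Queries.** Apply Lemma 4 with $s=1$ to the map of Lemma 5. Each query to the losses is simulated by one local query to $T$. For $\varepsilon_0\le\min\{\varepsilon_1,\varepsilon_2/C\}$, an $\varepsilon_0$-rest point gives an $\varepsilon_2$-approximate fixed point. Brouwer's theorem gives a fixed point of $T$ of norm at most $C_0$, and hence a bounded rest point. Lemma 4 also gives bounded training.

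**NP-hardness.** Consider 3-CNF formulas with three distinct variables per clause and exactly five occurrences of each variable. For some $\epsilon_*>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_*$ fraction of the clauses (Feige, 1998).

Given such a formula on $d$ variables, set variable $k$ to true independently with probability $\sin^2(\sqrt d\,u_k)$. Let $h(u)\in[0,1]$ be the expected fraction of violated clauses. There are $5d/3$ clauses, so $|\partial_kh|\le3/\sqrt d$, and each row of the Hessian has absolute sum at most $12$. If the formula is satisfiable, $h$ has a zero of norm at most $\pi/2$. In the other case, $h\ge\epsilon_*$ everywhere.

Apply Lemma 4 with $s=0$ and $T(u)=h(u)e_1$, and decrease $\varepsilon_0$ if necessary. The fixed coefficients in that construction need only satisfy finitely many polynomial equations and inequalities over $\mathbb Q$, so they can be chosen algebraic. The resulting losses have polynomial-size formulas, and the reduction takes polynomial time. $\square$

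## B Proof of Theorem 2

**1 implies 2.** Take weights $t^{(k)}$ for which $\max_j\tau_j\alpha_j\to1$. Pass to a subsequence along which all ratios $t_i^{(k)}/t_{i'}^{(k)}$ converge in $[0,\infty]$. Group losses whose limiting ratio is finite and positive, and order the groups from largest to smallest. Within each group, use the limiting ratios as weights.

Convergence in $\chi^2$ implies convergence in total variation. So row $j$ of $W$ is the limit of $t^{(k)}$ conditioned on the losses that read $j$. This limit is supported on the first group that reads $j$ and is proportional to its weights. The scheme is therefore a cascade.

**2 implies 1.** Give a loss of level $l$ the weight $\epsilon^lt_i$. Then $\tau_j\alpha_j=1+O(\epsilon)$ for every $j$.

**2 implies 3.** Let $F_l=\sum_{i\text{ in level }l}t_if_i$. It reads only blocks with $l(j)\le l$, and $V_j$ is a fixed positive multiple of $\nabla_jF_{l(j)}$.

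Process the levels in order. At level $l$, run gradient descent on $F_l$ over the blocks with $l(j)=l$ until its gradient in those blocks is below a suitable constant times $\varepsilon$. Then freeze those blocks. Later stages do not change their components of $V$.

If a stage starts at norm at most $R_0$, smoothness and nonnegativity give $F_l=O(1+R_0^2)$. The descent lemma bounds the stage by $O((1+R_0^2)/\varepsilon^2)$ steps and total movement $O((1+R_0^2)/\varepsilon)$. Induction over the levels gives a dimension-free bound.

**3 implies 1.** If $\chi^2>0$, choose $\mu<L/\kappa^\star$ and use the query bound of Theorem 1. Its losses vanish at zero and are bounded below by a constant independent of $d$. Scaling them by a small common constant and adding one gives $f_i\ge0$ and $f_i(0)=1$. This contradicts statement 3. $\square$

## C Proof of Theorem 3

Since $(c+\sqrt{\mu L})(c-\sqrt{\mu L})=\rho^2$, the arithmetic–geometric mean inequality gives

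$$
cq^2-\rho q\ge-\frac\mu4(\sqrt\kappa-1)^2(1-q^2),
$$

with equality at some $q\in(0,1)$. At $q=1$, the expression defining $\gamma_\theta$ equals $\theta\mu>0$. Thus $\gamma_\theta$ has the sign of $4-\theta(\sqrt\kappa-1)^2$. Taking $q=0$ shows $\gamma_\theta\le\mu$.

### C.1 Stability

Write $\gamma=\gamma_\theta$ and $y=z-\bar z$. Let $y_w$ be its model part, and put $y_{(m)}=(y_w,y^{a_m})$. By (A1),

$$
\begin{aligned}
\langle V^{k,m}(z)-V^{k,m}(\bar z),y\rangle
&\ge\mu\|y^{a_m}\|^2+\mu\|y_{\le m}\|^2+\theta\big(c\|y_{>m}\|^2-\rho\|y_{>m}\|\|y_w\|\big)\\
&\ge\gamma\|y_{(m)}\|^2 .
\end{aligned}
$$

Consequently,

$$
\langle V^{k,m}(z),y\rangle\ge\tfrac34\gamma\|y_{(m)}\|^2-\frac{\zeta^2}{\gamma},\qquad\|V^{k,m}(z)\|^2\le2(1+\theta^2)L^2\|y_{(m)}\|^2+2\zeta^2 .
$$

Expand the squared norm in (3). Jensen's inequality and the bound on $\eta$ give

$$
\mathbb E\|y^{r+1}\|^2\le\mathbb E\|y^r\|^2-\eta\gamma\,\mathbb E\|y_w^r\|^2+\frac{3\eta\zeta^2}{\gamma}+\eta^2\sigma^2 .
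$$

Telescoping proves the stated bound. If $\zeta=\sigma=0$, then $\sum_r\|y_w^r\|^2<\infty$, so $w^r\to\bar w$.

### C.2 Sharpness

We construct a sequence of linear flows, each generated by one client, whose product has an eigenvalue greater than one. All modules are scalar. Auxiliary parameters are decoupled and play no role. Losses not specified below are $\frac\mu2\|\cdot\|^2$.

**A growing step in the plane.** Since $\gamma_\theta<0$, there is a positive unit vector $y_0=(p_0,q_0)$ with
$$\mu p_0^2+\theta(cq_0^2-\rho q_0)<0 .$$
Let $U$ be the reflection taking $y_0$ to $(0,1)$, and put

$$
H=cI-\rho U,\qquad A_*=\operatorname{diag}(\mu,0)+\theta\operatorname{diag}(0,1)H .
$$

Then $y_0^\top A_*y_0<0$. By continuity, there are $\delta,g>0$ and an open interval $\mathcal I\subset(0,1)$ with the following property. For every positive unit vector $(p,q)$ with $q^2\in\mathcal I$, the map $e^{-\delta A_*}$ multiplies each coordinate by a factor in $(0,2]$, and multiplies the norm by at least $1+g$.

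**Repeating the step by moving the cut.** Fix an integer $J$, to be chosen below, and take $M>4^J/|\mathcal I|$. Start at $x^0=M^{-1/2}(1,\dots,1,0)$. Suppose that after $l<J$ phases the state $x$ has $x_{M+1}=0$, $\|x\|\ge1$, and positive first $M$ entries with $x_j^2\le4^l/M$.

As $m$ increases from $0$ to $M$, the fraction $\|x_{>m}\|^2/\|x\|^2$ falls from one to zero in steps shorter than $|\mathcal I|$. So some $1\le m<M$ puts it in $\mathcal I$.

Introduce a client in tier $m$ with local loss $\frac\mu2\|\cdot\|^2$. Its final loss has Hessian $H$ in the orthonormal basis obtained by normalizing $x_{\le m}$ and $x_{>m}$, and Hessian $cI$ on their orthogonal complement. Its update preserves this plane and acts there as $A_*$. Running its flow for time $\delta$ maintains the induction hypotheses. After $J$ phases, the norm is at least $(1+g)^J$.

**Returning to the initial direction.** A client in tier $M$ can apply any symmetric Hessian with spectrum in $[\mu,L]$ to the first $M$ coordinates, while leaving $x_{M+1}=0$. In any plane containing $x$, choose eigenvectors at $45^\circ$ to $x$, with eigenvalues $\mu$ and $\mu+s$, where $0\le s\le L-\mu$. Running for time $1/L$ turns $x$, in either chosen direction, through the angle

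$$
\frac\pi4-\arctan e^{-s/L}.
$$

It shrinks the norm by a factor of at most $e$. These angles fill an interval $[0,\alpha_0]$, with $\alpha_0>0$ independent of $M$ and $J$.

Thus $J_0=\lceil\pi/\alpha_0\rceil$ further clients return $x$ to the direction of $x^0$. Choose $J$ so that $(1+g)^J>e^{J_0}$. The product of all the flows then has $x^0$ as an eigenvector, with eigenvalue greater than one.

**Discrete time.** Replace each flow of duration $\delta'$ by $\lfloor\delta'/\eta\rfloor$ rounds of its client, and repeat the sequence periodically. As $\eta\to0$, the matrix of one period converges to the product of the flows. Its spectral radius therefore exceeds one for all small $\eta$. The iterates are then unbounded for every start outside a proper subspace. $\square$

## D Proof of Proposition 1

**Finiteness.** With one tier, place the client losses at the first level and the final losses at the second, with weights $\pi_k$. This is a cascade.

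Now suppose $m_k<m_{k'}$. Module $m_{k'}$ gives positive weight to both $f_k^s$ and $f^c_{k',m_{k'}}$, so in a cascade these losses would share a level. Both read module 1, which gives positive weight only to the second. This contradicts the definition of a cascade. By Theorem 2, $\kappa^\star<\infty$.

**The bound 13.** Order the clients by increasing tier, and assign them consecutive intervals $I_k\subset[0,1]$ of lengths $\pi_k$. Put

$$
\beta=\frac{49}{36},\qquad g(s)=\frac{(\beta-s)^2}{(\beta-s)^2+\beta}.
$$

Direct integration gives

$$
\int_0^1g=1-\frac76\arctan\frac{216}{343}<0.35<\beta-1 .
$$

Give client $k$'s local loss the weight $\pi_k$, and its final loss the weight $\int_{I_k}g$. For module $j$, let $s=\sum_{k:\,m_k<j}\pi_k$. Then $\tau_j\le\beta-s$. By Cauchy–Schwarz on each interval,

$$
\alpha_j\le1-s+\int_0^s\frac1g=\frac{\beta}{\beta-s}.
$$

Each auxiliary block has $\tau_j\alpha_j=1$. Hence $\Lambda\le7/6$ and $\kappa^\star\ge13$.

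**Two tiers with identical data.** Give the shallow, deep and final losses weights $t_1,t_2,t_3$, and put $y^2=(t_2+t_3)/t_2>1$. Modules up to the shallow cut have

$$
\tau_j\alpha_j=(t_1+t_2+t_3)\Big(\frac{p^2}{t_1}+\frac{q^2}{t_2}\Big),
$$

whose minimum over $t_1$ is $(p+qy)^2$. Modules between the cuts have

$$
\tau_j\alpha_j=y^2\Big(q^2+\frac{p^2}{y^2-1}\Big).
$$

All other blocks have value one. The function $(p+qy)^2$ increases with $y$, while the second expression decreases for $y^2-1\le p/q$. They are equal exactly when $y^3-y=p/(2q)$, and at this point $y^2-1<p/q$. Their maximum is therefore smallest there, which gives $\Lambda=p+qy$. $\square$
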